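# Outcome-adapted Estimation over Many Stages: The Positivity Constant Is the Minimax Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean outcome under a sustained treatment regime, or in the absence of dropout, can be estimated from a sequence of outcome regressions and a sequence of Riesz representers. With one stage, a covariate representation that preserves the conditional mean and variance of the outcome never increases the asymptotic variance. This suggests modelling the outcome and leaving the treatment mechanism unmodelled.

We determine what that strategy can achieve over many stages. Suppose that the probability of following the whole regime is at least $\delta$ along every covariate path, and that the outcome regressions lie in a class of $e^D$ candidates. We show that the minimax risk over long horizons is of order $n^{-1/2}+(D/n)^{\delta}$, with an additional term $\sqrt{\log n/n}$ when $\delta=1/2$. Hence $\sqrt n$-consistency is possible only if $\delta>1/2$, even when the representation is known. The rate is attained by a new estimator whose risk bound does not depend on the number of stages and requires no model for the propensities or the transitions. If the $e^D$ candidates describe the Riesz representers instead, the minimax risk is of order $n^{-1/2}+D/n$ for every $\delta$ and every horizon.

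## 1 Introduction

Debiased estimators of causal parameters combine a regression function with a Riesz representer, which for treatment effects is an inverse propensity weight (Chernozhukov et al., 2022a). When both are computed from one representation of the covariates, we must decide which of them the representation should preserve. Waagepetersen et al. (2026) argue for the regression function. They prove that a representation preserving the conditional mean and variance of the outcome cannot increase the asymptotic variance. For treatment effects and missing outcomes, they also prove that a representation preserving the Riesz representer cannot decrease it.

Their results concern a single treatment decision. The choice matters more in longitudinal studies and in off-policy evaluation, where the covariate history grows at every stage and has to be compressed. Double robustness suggests that correct outcome regressions should still suffice there (Bang and Robins, 2005), but it does not say how accurate the resulting estimator can be. We answer this question for all estimators, under the usual assumption that the cumulative propensity is at least some $\delta>0$.

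### 1.1 Novel Contributions

Our main result is Theorem 5, which gives the minimax risk when only the outcome regressions are modelled. The table compares it with the Riesz-adapted case. Here $T$ is the number of stages, $D$ is the logarithm of the number of candidates, and constants depend only on $\delta$. The outcome-adapted risks are upper bounds for all $T$ and are sharp once $T$ is of order $\log^2 n$.

| What is modelled | Worst asymptotic variance | Minimax risk |
|---|---|---|
| Outcome, $\delta<1/2$ | $\{4\delta(1-\delta)\}^{-T}$ | $(D/n)^\delta$ |
| Outcome, $\delta>1/2$ | bounded in $T$ | $n^{-1/2}+(D/n)^\delta$ |
| Riesz representer, any $\delta$ | bounded in $T$ | $n^{-1/2}+D/n$ |

A fixed positivity bound ordinarily affects only constants, whereas here it is the exponent of the rate. In the worst case, the ranking of the two kinds of adaptation is therefore the reverse of the one-stage ranking.

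The upper bound shows that correct outcome regressions alone give a polynomial rate at every horizon. It rests on two constructions in Section 5. The first is a replacement for sequential least squares that satisfies an oracle inequality with no accumulation of error over stages. The second produces Riesz weights without a propensity model.

### 1.2 Relations to the Literature

Outcome-adapted adjustment was developed by Shortreed and Ertefaie (2017), Christgau et al. (2025) and Waagepetersen et al. (2026). Rotnitzky and Smucler (2020) prove a variance reduction for time-dependent adjustment sets. It requires the discarded covariates to be uninformative about later retained covariates, which we do not assume. Longitudinal debiased estimators are usually analysed with $T$ fixed and with rate conditions on both nuisances (Chernozhukov et al., 2022b; Ran et al., 2026). Hao et al. (2024) study state abstractions for off-policy evaluation.

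The closest results are in offline reinforcement learning, where a correct outcome model is called realizability. Foster et al. (2022) show that realizability and bounded *marginal* density ratios do not give polynomial sample complexity. Jia et al. (2024) show that state aggregation can inflate these ratios exponentially in $T$, and they obtain exponential lower bounds for trajectory data. Positive results add assumptions such as closure of the class under one-step regression (Chen and Jiang, 2019) or stronger coverage of the transitions (Xie and Jiang, 2021). We bound the density ratio of the whole trajectory but leave it unknown. To our knowledge, neither a horizon-free upper bound nor the exponent $\delta$ was known in this setting.

Several of our tools are borrowed:

- Balancing an outcome class in place of modelling the propensity follows Hirshberg and Wager (2021). Viviano and Bradic (2021) give a dynamic version.
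- Lemma 7 adapts the pathwise Doob inequality of Acciaio et al. (2013), which goes back to Azéma and Yor (1979).
- Selection by pairwise comparisons follows Baraud et al. (2017) and Xie and Jiang (2021).
- The weights use the defensive forecasting device of Vovk et al. (2005).
- Hiding a confounder in a covariate with many values is the idea of Robins and Ritov (1997), also used by Foster et al. (2022).

### 1.3 Organization of the Paper

Section 2 gives the setup. Section 3 studies the asymptotic variance for a fixed representation. Section 4 states the minimax rates, and Section 5 constructs the outcome-adapted estimator. Section 6 discusses limitations. All proofs are in Appendix A.

## 2 Setup

Let $W_1,\dots,W_T$ be covariates with values in Euclidean spaces and let $Y\in[0,1]$ be an outcome. Write $H_t=(W_1,\dots,W_t)$ and $H=(H_T,Y)$. The law of $H$ is unrestricted.

Let $1=U_0\ge U_1\ge\dots\ge U_T$ be binary variables, where $U_t=1$ means that the unit is still followed after stage $t$. We assume that

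$$
\mathbb P(U_t=1\mid H,\,U_{t-1}=1)=\pi_t(H_t),
$$

and we put $G_t=\pi_1\cdots\pi_t$ and $G_0=1$. Thus $\mathbb E[U_t\mid H]=G_t$. We observe all the $U_t$, the covariate $W_t$ if $U_{t-1}=1$, and $Y$ if $U_T=1$. The parameter is $\psi(P)=\mathbb E[Y]$.

For $T=1$ this is the mean missing outcome. For a static or dynamic deterministic treatment regime, $U_t$ indicates adherence through stage $t$ and $H$ has the law given by the g-formula.

**Definition 1 (Positivity).** For $\delta\in(0,1)$, the model $\mathcal P_\delta$ consists of all such distributions with $G_T\ge\delta$ almost surely.

We observe $2n$ independent units, divided into two samples of size $n$. The letters $c$ and $C$ denote positive constants that depend only on $\delta$ unless stated otherwise. In particular, they never depend on $T$.

### 2.1 The Sequential AutoDML Estimator

The outcome regressions are $\gamma_t=\mathbb E[Y\mid H_t]$, with $\gamma_{T+1}=Y$. They are identified by the recursion $\gamma_t=\mathbb E[\gamma_{t+1}\mid H_t,U_t=1]$. The Riesz representers are $\alpha_t=U_t/G_t$. Automatic debiased machine learning (AutoDML) averages an estimate of

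$$
\gamma_1+\sum_{t=1}^T\alpha_t(\gamma_{t+1}-\gamma_t). \tag{1}
$$

This variable has mean $\psi(P)$ and variance

$$
V_P=\operatorname{Var}(\gamma_1)+\sum_{t=1}^T\mathbb E\left[\frac{(\gamma_{t+1}-\gamma_t)^2}{G_t}\right]\le\frac{\operatorname{Var}(Y)}{\delta}\le\frac1{4\delta}. \tag{2}
$$

A long horizon is thus harmless when both nuisances are known.

## 3 Sequential Covariate Representations

**Definition 2 (Representations).** A representation is a sequence $Z_t=h_t(H_t)$ such that $Z_{t-1}$ is a function of $Z_t$. It is *outcome-adapted* if each $\gamma_t$ is a function of $Z_t$, and *Riesz-adapted* if each $\pi_t$ is.

Using $Z_t$ in place of $H_t$ gives the nuisances

$$
\gamma_{h,t}=\mathbb E[\gamma_{h,t+1}\mid Z_t,U_t=1],\qquad
\pi_{h,t}=\mathbb P(U_t=1\mid Z_t,U_{t-1}=1),\qquad
\alpha_{h,t}=\frac{U_t}{\pi_{h,1}\cdots\pi_{h,t}},
$$

with $\gamma_{h,T+1}=Y$. Let $V_{h,P}$ be the variance of (1) with these nuisances.

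For a Riesz-adapted representation, the reduced data again follow a distribution in $\mathcal P_\delta$. The parameter is unchanged, and $V_{h,P}\le 1/(4\delta)$ by (2). For an outcome-adapted representation we have $\gamma_{h,t}=\gamma_t$, so the parameter is also unchanged. The variance behaves differently.

**Theorem 3.** *Let $\overline V_T$ be the supremum of $V_{h,P}$ over $P\in\mathcal P_\delta$ and outcome-adapted representations. If $\delta>1/2$, then*

$$
\overline V_T\le\frac14+\frac{4\delta}{2\delta-1}.
$$

*If $\delta<1/2$, then*

$$
\tfrac14\{4\delta(1-\delta)\}^{-T}\le\overline V_T\le C\{4\delta(1-\delta)\}^{-T}.
$$

**Example 1 (Discarding the latest instrument).** Let $\delta<1/2$. Let the $W_t$ be independent and binary with $\mathbb P(W_t=0)=\delta/(1-\delta)$, and let $Y$ be an independent fair coin. Put $\pi_t=\delta$ at the first stage with $W_t=1$, and $\pi_t=1$ at all other stages. Then $G_T\ge\delta$.

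Take $Z_t=H_{t-1}$. At every stage, the conditional mean and variance of $\gamma_{t+1}$ given $H_t$ are constant, so both conditions of Waagepetersen et al. (2026) hold stage by stage. On the event $W_1=\dots=W_T=0$ we have $U_T=1$ and $\pi_{h,t}=2\delta$ for all $t$. Therefore

$$
V_{h,P}=\tfrac14\mathbb E[\alpha_{h,T}^2]\ge\tfrac14\Big(\frac{\delta}{1-\delta}\Big)^T(2\delta)^{-2T}=\tfrac14\{4\delta(1-\delta)\}^{-T}.
$$

A tighter bottleneck need not help. If the covariates reveal $Y$ one stage after the first $W_t=1$, the same lower bound holds for the coarsest outcome-adapted representation $Z_t=(\gamma_1,\dots,\gamma_t)$. ∘

Each unit in the example faces the risk of dropout at most once. The representation does not show which units face it at the current stage, so the others are reweighted again and again.

## 4 Minimax Rates

Theorem 3 concerns one estimator and a known representation. We now allow any estimator, and we let the representation be learned.

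**Definition 4 (Candidate classes).** An *outcome class* $\mathcal F$ is a set of sequences $f=(f_1,\dots,f_T)$ of functions $f_t(H_t)\in[0,1]$. We always put $f_{T+1}=Y$. A *Riesz class* $\mathcal G$ is a set of sequences $g$ of functions $g_t(H_t)\in[0,1]$ with $g_1\cdots g_T\ge\delta$.

An outcome class may, for example, consist of all compositions of a trunk and a head from given collections. We do not require it to be closed under conditional expectation. For $1\le D\le n$, define

$$
R_{\rm out}=\sup_{|\mathcal F|\le e^D}\ \inf_{\hat\psi}\ \sup_{P\in\mathcal P_\delta:\ \gamma\in\mathcal F}\mathbb E|\hat\psi-\psi(P)|,
$$

where the first supremum also ranges over the covariate spaces. Define $R_{\rm Riesz}$ in the same way, with the restriction $\pi\in\mathcal G$ in place of $\gamma\in\mathcal F$. Put

$$
r_n=\Big(\frac Dn\Big)^{\delta}+\sqrt{\frac{\ell_n}{n}},\qquad
\ell_n=\begin{cases}1,&\delta\ne1/2,\\ \log(2n),&\delta=1/2.\end{cases}
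$$

**Theorem 5.** *For every $T$, we have $R_{\rm out}\le Cr_n$. If $T\ge2+\log^2(100n)$, then also $R_{\rm out}\ge cr_n$.*

For $\delta\neq1/2$, accuracy $\varepsilon$ over all horizons thus takes of order $D\varepsilon^{-1/\delta}+\varepsilon^{-2}$ observations. The risk is of order $n^{-1/2}$ exactly when

$$
\delta>1/2\qquad\text{and}\qquad D=O\big(n^{1-1/(2\delta)}\big).
$$

The slow rate is not caused by learning the representation. For $D=1$, the lower bound $n^{-\delta}$ uses two candidates and a known summary of the history with at most four values at each stage.

The exponent arises as follows. Suppose that, among units whose outcome is still undecided, an unrecognisable fraction $ds$ is about to have it decided. A share $1-\delta$ of these drop out. The observed undecided group then shrinks like $e^{-s}$, while the weight that the outcome regressions assign to it shrinks only like $e^{-\delta s}$. When the group has shrunk to probability $D/n$, the data no longer determine its mean, and its weight is still $(D/n)^\delta$.

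### 4.1 Riesz-adapted Estimation

**Theorem 6.** *For every $T$,*

$$
c\,(n^{-1/2}+D/n)\le R_{\rm Riesz}\le C\,(n^{-1/2}+D/n).
$$

Over long horizons, a Riesz class is therefore never worse in order than an outcome class of the same size. For $\delta<1/2$ it is better by a power of $n/D$.

## 5 The Outcome-adapted Estimator

We estimate the regressions on the first sample and construct weights on the second.

### 5.1 Outcome Regression

Fix $p\ge2$ with $p>1/\delta$. For a sequence $v_1,\dots,v_T$, write

$$
M_t(v)=\max(0,v_1,\dots,v_t),\qquad \|v\|_p=\Big(\mathbb E\max_{t\le T}|v_t|^p\Big)^{1/p}.
$$

Any two candidates agree at stage $T+1$, so a gap between them must eventually close. Dropout can hide the closing. The next lemma shows that weighting by the running maximum of the gap compensates for this.

**Lemma 7.** *For every real sequence with $v_{T+1}=0$,*

$$
\sum_{t=1}^TU_t\,M_t(v)^{p-1}(v_t-v_{t+1})\ge\Big(U_T-\frac1p\Big)M_T(v)^p.
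$$

When $v$ is a function of $H$, the right side has expectation at least $(\delta-1/p)\,\mathbb E[M_T(v)^p]$, whatever the propensities are. We therefore compare two candidates by the observable score

$$
\Lambda(f,f')=\sum_{t=1}^TU_t\big\{M_t(f-f')^{p-1}-M_t(f'-f)^{p-1}\big\}\big(f_t+f'_t-f_{t+1}-f'_{t+1}\big).
$$

With $\mathbb P_n$ denoting the average over the first sample, let

$$
\hat\gamma\in\operatorname*{argmin}_{f\in\mathcal F}\ \max_{f'\in\mathcal F}\ \mathbb P_n\Lambda(f,f'). \tag{3}
$$

For $T=1$ and $p=2$ this is least squares on the complete cases.

**Theorem 8.** *Let $D\ge 1$, $|\mathcal F|\le e^D$ and $P\in\mathcal P_\delta$. With a constant depending only on $\delta$ and $p$,*

$$
\mathbb E\|\hat\gamma-\gamma\|_p^p\le C\Big(\min_{f\in\mathcal F}\|f-\gamma\|_p^p+\frac Dn\Big).
$$

The class need not contain $\gamma$, and the norm controls all stages at once. The threshold $1/\delta$ cannot be lowered. If some estimator satisfied this bound for $2\le p<1/\delta$, averaging $\hat\gamma_1$ over the second sample would contradict Theorem 5.

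### 5.2 Riesz Weights

Let

$$
q=\frac1{1-\delta},\qquad B=\Big(\frac nD\Big)^{1-\delta}.
$$

The number $B$ is a cap on the weights. For $r\in\{1,2,2q\}$ and $y\in(0,1]$, define

$$
\Psi_r(y)=y^q\Big(A_r+\int_y^1u^{r-q-1}\,du\Big),\qquad
A_r=\frac{q-1+r}{q(q-1)},\qquad
\lambda_r=\frac1{4q^3(A_r+2)^2}.
$$

We use $J=2|\mathcal F|+3$ test functions $s_j(i,t,b)$ of a unit $i$, a stage $t$ and a proposed weight $b\in[1,B]$:

$$
\pm\frac{(\hat\gamma_t-f_t)(H_{it})}{2B}\quad(f\in\mathcal F),\qquad\qquad
\frac{\lambda_r}{B}\,\Psi_r'(b/B)\quad(r\in\{1,2,2q\}).
$$

The first group detects imbalance, and the second controls three moments of the weights. Each test has a capital $K_j$ that grows when the test detects a discrepancy. The algorithm chooses each weight so that the total capital cannot grow.

**Algorithm 1: The sequential outcome-adapted estimator**

1. Compute $\hat\gamma$ from (3) with $p=2/\delta$. Index the second sample by $i=1,\dots,n$. Set $a_{i0}=b_{i0}=1$ and $K_j=1$.
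2. For $t=1,\dots,T$, and within each $t$ for $i=1,\dots,n$:
   - If $a_{i,t-1}=0$, set $a_{it}=x_{it}=0$ and $b_{it}=b_{i,t-1}$, and move to the next pair.
   - Let $b_{it}$ be the smallest $b\in[a_{i,t-1},B]$ with $\sum_jK_js_j(i,t,b)\ge0$. If there is none, let $b_{it}=B$.
   - If $b_{it}<B$, set $a_{it}=U_{it}b_{it}$ and $x_{it}=a_{it}-a_{i,t-1}$. If $b_{it}=B$, set $a_{it}=0$ and $x_{it}=B-a_{i,t-1}$.
   - Multiply each $K_j$ by $1+s_j(i,t,b_{it})\,x_{it}$.
3. Return
$$
\hat\psi=\frac1n\sum_{i=1}^n\Big\{\hat\gamma_{i1}+\sum_{t=1}^Ta_{it}(\hat\gamma_{i,t+1}-\hat\gamma_{it})\Big\}.
$$

**Theorem 9.** *Let $1\le D\le n$, $|\mathcal F|\le e^D$ and $P\in\mathcal P_\delta$. Suppose that some $f^*\in\mathcal F$ satisfies $\max_t|f_t^*-\gamma_t|\le(D/n)^\delta$ almost surely. Then Algorithm 1 satisfies $\mathbb E|\hat\psi-\psi(P)|\le Cr_n$.*

This gives the upper bound in Theorem 5. The tolerance extends it to infinite classes, such as networks with bounded weights, by passing to a finite net. If the class has an $\varepsilon$-net in the supremum norm with at most $\exp(n\varepsilon^{1/\delta})$ elements, where $n^{-\delta}\le\varepsilon\le1$, then the risk is at most $C(\varepsilon+\sqrt{\ell_n/n})$.

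## 6 Discussion

Over many stages, the two halves of double robustness are not equally strong. A correct propensity model gives the rate $n^{-1/2}+D/n$ at every horizon. A correct outcome model also gives a rate free of the horizon, but its exponent is limited by the positivity constant. Some questions remain open.

- **Particular distributions:** Our comparison is a worst-case one. Outcome adaptation can still reduce the variance at a given distribution, for example under the conditions of Rotnitzky and Smucler (2020).
- **Inference and adaptation:** We prove risk bounds and not limit distributions. Algorithm 1 also takes a valid $\delta$ as input.
- **Computation:** The estimators enumerate the candidate class. We do not know whether gradient methods can attain the same rates.
- **Stochastic interventions:** The proofs use that the weights increase until dropout. Shift interventions and stochastic policies lack this property, and their exponent is unknown.

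## Appendix A. Proofs

### A.1 Auxiliary Results

**Lemma A.1.** *Let $v_1,\dots,v_{T+1}$ be real numbers.*

*(a) If $w_1,\dots,w_T\ge0$ is nondecreasing up to some index and zero afterwards, then*
$$\Big|\sum_tw_t(v_{t+1}-v_t)\Big|\le\max_tw_t\cdot\max_{s,t}|v_s-v_t|.$$

*(b) For any real sequence with $w_0=0$,*
$$\sum_tw_t(v_{t+1}-v_t)=\sum_t(w_t-w_{t-1})(v_{T+1}-v_t).$$

**Proof.** For (a), write $w_t=\int_0^\infty1\{w_t>u\}\,du$. Each set $\{t:w_t>u\}$ is an interval, on which the sum telescopes. Part (b) is summation by parts. ∎

**Lemma A.2.** *For $1\le r\le2q$, the function $\Psi_r$ is increasing and convex on $(0,1]$, and*

$$
\Psi_r(y)-(1-\delta)\,y\Psi_r'(y)=y^r/q,\qquad y\Psi_r'(y)\le q(A_r+2)\,y^{r/2}.
$$

**Proof.** Differentiation gives

$$
y\Psi_r'=q\Psi_r-y^r,\qquad y^2\Psi_r''=q(q-1)(\Psi_r-A_ry^r).
$$

The first equation is the stated identity. With $s=1/y$, we have $\Psi_r(y)/y^r=A_rs^{r-q}+\int_1^su^{r-q-1}du$. This equals $A_r$ at $s=1$, and its derivative in $s$ is $s^{r-q-1}r(r-1)/\{q(q-1)\}\ge0$. Hence $\Psi_r\ge A_ry^r$. This gives convexity and, since $qA_r>1$, monotonicity. Finally, $r/2\le q$ implies

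$$
\Psi_r(y)\le A_ry^{r/2}+\int_y^1(y/u)^{r/2}u^{r-1}\,du\le(A_r+2)\,y^{r/2},
$$

and $y\Psi_r'\le q\Psi_r$. ∎

### A.2 Proofs for Section 3

**Proof of Theorem 3.** Example 1 gives the lower bound. The sequence $\alpha_{h,t}$ is a martingale for the filtration generated by $(Z_t,U_1,\dots,U_t)$. By Lemma A.1(a) and Doob's inequality,

$$
V_{h,P}\le\tfrac14+\mathbb E\max_t\alpha_{h,t}^2\le\tfrac14+4\,\mathbb E[\alpha_{h,T}^2].
$$

Let $\delta'=\min(\delta,1/2)$ and $\kappa=1/\{4\delta'(1-\delta')\}\ge1$. Put $\alpha_{h,0}=1$ and

$$
E_t=\mathbb E\big[\alpha_{h,t}^2(1-\delta'/G_t)\big].
$$

Condition on $Z_t$ and $U_{t-1}=1$. This fixes $\alpha_{h,t-1}$ and $\bar\pi=\pi_{h,t}$. Let $s$ be the conditional mean of $\delta'/G_{t-1}$. Since $\delta'\le\delta'/G_{t-1}\le\pi_t$, we have $\delta'\le s\le\bar\pi$.

The conditional means of the integrands of $E_t$ and $E_{t-1}$ are $\alpha_{h,t-1}^2(\bar\pi-s)/\bar\pi^2$ and $\alpha_{h,t-1}^2(1-s)$. If $s\le1/2$, then

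$$
(\bar\pi-s)/\bar\pi^2\le1/(4s)\le\kappa(1-s).
$$

If $s\ge1/2$, the left side is increasing in $\bar\pi\le1$ and so is at most $1-s$. Hence $E_t\le\kappa E_{t-1}$, and $E_t\le(1-\delta')\kappa^t$.

For $\delta>1/2$, this gives $\{1-1/(2\delta)\}\,\mathbb E[\alpha_{h,T}^2]\le1/2$, that is, $\mathbb E[\alpha_{h,T}^2]\le\delta/(2\delta-1)$. For $\delta<1/2$, the inequalities $\bar\pi\ge s\ge\delta$ give

$$
\mathbb E[\alpha_{h,t}^2]-\mathbb E[\alpha_{h,t-1}^2]=\mathbb E\big[\alpha_{h,t-1}^2(1-\bar\pi)/\bar\pi\big]\le E_{t-1}/\delta.
$$

Summing over $t$ yields $\mathbb E[\alpha_{h,T}^2]\le C\kappa^T$. ∎

### A.3 Proofs for Section 5

**Proof of Lemma 7.** Write $M_t=M_t(v)$, with $M_{T+1}=M_T$, and put

$$
F_t=M_t^{p-1}(M_t-v_t)-M_t^p/p.
$$

We claim that $M_t^{p-1}(v_t-v_{t+1})\ge F_{t+1}-F_t$. If $M_{t+1}=M_t$, this is an equality. Otherwise $v_{t+1}=M_{t+1}$, and the claim reduces to $(M_{t+1}^p-M_t^p)/p\ge M_t^{p-1}(M_{t+1}-M_t)$, which holds by convexity.

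Let $\tau=1+\sum_{t=1}^TU_t$. Summing over $t<\tau$ bounds the left side of the lemma below by $F_\tau-F_1$. Now $F_1\le0$ and $F_\tau\ge-M_T^p/p$. If $U_T=1$, then $F_\tau=F_{T+1}=M_T^p-M_T^p/p$. ∎

**Proof of Theorem 8.** Let $f^*$ minimise $\|f-\gamma\|_p$ over $\mathcal F$, let $\varepsilon$ be the minimum, and put $\theta=\delta-1/p>0$. Fix $f\in\mathcal F$, and write $v=f-f^*$ and $M=\max_t|v_t|$. Substituting

$$
f+f^*=v+2(f^*-\gamma)+2\gamma
$$

in the last factor splits $\Lambda(f,f^*)$ into three terms.

- By Lemma 7 applied to $v$ and to $-v$, the first term has mean at least $\theta\|v\|_p^p$.
- By Lemma A.1(a), the second is at most $8M^{p-1}\max_t|f_t^*-\gamma_t|$ in absolute value.
- The third has mean zero, because $G_t$ and $M_t(\pm v)$ are functions of $H_t$ and $\gamma$ is a martingale.

The inequalities of Hölder and Young now give

$$
\mathbb E\Lambda(f,f^*)\ge\theta\|v\|_p^p-8\varepsilon\|v\|_p^{p-1}\ge\tfrac\theta2\|v\|_p^p-C\varepsilon^p.
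$$

Lemma A.1(a) also gives $|\Lambda(f,f^*)|\le4M^{p-1}$. As $p\ge2$ and $M\le1$, the second moment of $\Lambda(f,f^*)$ is at most $16\|v\|_p^p$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-s}$, all $f\in\mathcal F$ satisfy

$$
\mathbb P_n\Lambda(f,f^*)\ge\tfrac\theta4\|f-f^*\|_p^p-\Delta,\qquad\Delta=C\Big(\varepsilon^p+\frac{D+s}n\Big).
$$

Since $\Lambda$ is antisymmetric, $\max_f\mathbb P_n\Lambda(f^*,f)\le\Delta$ on this event. By (3), it follows that $\mathbb P_n\Lambda(\hat\gamma,f^*)\le\Delta$. Hence $\|\hat\gamma-f^*\|_p^p\le8\Delta/\theta$. Integrating over $s$ and using the triangle inequality completes the proof. ∎

**Proof of Theorem 9.** Write $b_i=b_{iT}$ and $y_i=b_i/B$. The sequence $b_{it}$ is nondecreasing in $t$, and $a_{it}$ equals $b_{it}$ until it becomes zero. For each unit, the positive $x_{it}$ sum to at most $b_i$. At most one $x_{it}$ is negative, and it is at least $-b_i$. Thus

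$$
\sum_t|x_{it}|\le2b_i,\qquad\sum_tx_{it}^2\le2b_i^2. \tag{4}
$$

*Step 1: The total capital never increases.* An update changes $\sum_jK_j$ by $x_{it}\,\phi(b_{it})$, where $\phi(b)=\sum_jK_js_j(i,t,b)$ is continuous.

- If $b_{it}=a_{i,t-1}<B$, then $\phi(b_{it})\ge0$ and $x_{it}\le0$.
- If $a_{i,t-1}<b_{it}<B$, then $\phi(b_{it})=0$.
- If $b_{it}=B$, then either $x_{it}=0$, or $x_{it}>0$ and $\phi(B)\le0$.

By Lemma A.2, $|s_jx_{it}|\le1/2$, so $0<K_j\le J$ throughout. Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, and $\log J\le3D$, every test satisfies

$$
\sum_{i,t}s_j(i,t,b_{it})\,x_{it}\le3D+\sum_{i,t}s_j(i,t,b_{it})^2x_{it}^2. \tag{5}
$$

*Step 2: Units with large weights cannot drop out too often.* We show that, for nondecreasing $\chi\ge0$,

$$
\mathbb E[\chi(b_i)(1-U_{iT})]\le(1-\delta)\,\mathbb E[\chi(b_i)]. \tag{6}
$$

Condition on the first sample, on all other units, and on the full vector $H$ of unit $i$. The algorithm chooses $b_{it}$ before it reads $U_{it}$. On the event $U_{i,t-1}=1$, therefore, $b_{it}$ equals a constant $\bar b_t$, and $\bar b_1\le\dots\le\bar b_T$.

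If the unit drops out at stage $t$, then $b_i=\bar b_t$. If it completes, which has probability $G_T\ge\delta$, then $b_i=\bar b_T$. Conditionally, we thus have

$$
\delta\,\mathbb E[\chi(b_i)(1-U_{iT})]\le\delta(1-\delta)\chi(\bar b_T)\le(1-\delta)\,\mathbb E[\chi(b_i)U_{iT}],
$$

which rearranges to (6).

*Step 3: Moments of the weights.* In each case of the algorithm,

$$
x_{it}\ge b_{it}-b_{i,t-1}-b_{it}(U_{i,t-1}-U_{it}),
$$

and $b_{it}=b_i$ at the stage of dropout. Since $\Psi_r$ is increasing and convex,

$$
\sum_t\Psi_r'(b_{it}/B)\frac{x_{it}}B\ge\Psi_r(y_i)-\Psi_r(1/B)-(1-U_{iT})\,y_i\Psi_r'(y_i).
$$

By (6) and Lemma A.2, the right side has mean at least $\mathbb E[y_i^r]/q-\Psi_r(1/B)$. By (4) and Lemma A.2, unit $i$ contributes at most

$$
2\lambda_r^2\{y_i\Psi_r'(y_i)\}^2\le\lambda_ry_i^r/(2q)
$$

to the quadratic term in (5). Taking expectations in (5) and using $nB^{-q}=D$, we obtain

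$$
\sum_i\mathbb E[y_i^r]\le C\{D+n\Psi_r(1/B)\}\le CD\Big(1+\int_{1/B}^1u^{r-q-1}\,du\Big).
$$

The integral is bounded if $r>q$, equals $\log B$ if $r=q$, and is at most $CB^{q-r}$ if $r<q$. Note that $q=2$ exactly when $\delta=1/2$. The three values of $r$ therefore give

$$
\sum_i\mathbb E[b_i]\le Cn,\qquad\sum_i\mathbb E[b_i^2]\le C(B^2D+n\ell_n),\qquad\sum_i\mathbb E[y_i^{2q}]\le CD. \tag{7}
$$

*Step 4: The error.* Summation by parts gives

$$
n(\hat\psi-\psi)=\sum_i(\gamma_{i1}-\psi)+\sum_i\zeta_i-\sum_{i,t}(a_{it}-a_{i,t-1})(\hat\gamma_{it}-\gamma_{it}), \tag{8}
$$

where $\zeta_i=\sum_ta_{it}(\gamma_{i,t+1}-\gamma_{it})$. The first sum has expected absolute value at most $\sqrt n$.

The weights $a_{it}$ are determined by the first sample and by $(H_{jt},U_{j1},\dots,U_{jt})_{j\le n}$. Given these variables, the increments $\gamma_{i,t+1}-\gamma_{it}$ are centred and independent across units. Hence the $\zeta_i$ are centred and uncorrelated. Moreover, $|\zeta_i|\le b_i$ by Lemma A.1(a). By (7), the second sum has expected absolute value at most $C(BD+\sqrt{n\ell_n})$.

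We have $a_{it}-a_{i,t-1}=x_{it}$, except at the step where a unit reaches the cap, where it equals $x_{it}-B$. By (4), the last sum in (8) is therefore at most

$$
\Big|\sum_{i,t}x_{it}(\hat\gamma_{it}-f^*_{it})\Big|+2\Big(\frac Dn\Big)^\delta\sum_ib_i+B\sum_iy_i^{2q} \tag{9}
$$

in absolute value. Put $N_i=\max_t|\hat\gamma_{it}-f^*_{it}|$, evaluated on the full covariate path. Apply (5) to the two tests belonging to $f^*$. By (4) and Young's inequality with exponents $q$ and $1/\delta$, the first term in (9) is at most

$$
B\Big(6D+\sum_iy_i^2N_i^2\Big)\le B\Big(6D+\sum_iy_i^{2q}+\sum_iN_i^{2/\delta}\Big).
$$

Theorem 8 with $p=2/\delta$ and the independence of the two samples give $\sum_i\mathbb E[N_i^{2/\delta}]\le CD$. Since $BD=n(D/n)^\delta$, it follows from (7) that (9) has mean at most $Cn(D/n)^\delta$. Dividing (8) by $n$ proves the theorem. ∎

### A.4 Proofs for Section 4

We use Le Cam's bound in the following form. If $\psi=1/2\pm\eta$ on two sets of distributions, and some mixtures of the corresponding sample laws are within $1/2$ in total variation, then the minimax risk is at least $\eta/2$. Two Bernoulli outcomes with no covariates and no dropout give the lower bound $cn^{-1/2}$ in both theorems.

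**Proof of Theorem 5.** Theorem 9 gives the upper bound. It remains to prove the lower bounds $c(D/n)^\delta$ and, for $\delta=1/2$, $c\sqrt{\ell_n/n}$.

*Step 1: A model with hidden types.* Let $k=T-2$ and $100\le L\le100n$. Put $z=L^{1/k}$ and $\beta=\delta(z-1)$. By assumption, $k\log^2z\le1$. Since $e^u-1\le u+u^2$ on $[0,1]$, we have

$$
(1+\beta)^t\le3z^{\delta t}\qquad(0\le t\le k). \tag{10}
$$

Choose $0<\eta_1\le\dots\le\eta_{k+1}\le1/4$, and set

$$
\rho_t=\frac{\eta_{t+1}-\eta_t}{1/2+\eta_{t+1}},\qquad u_t=\frac{\eta_t}{1+2\eta_t}.
$$

Each unit has independent binary types $\xi_1,\dots,\xi_k$ with $\mathbb P(\xi_t=0)=1/z$. It starts undecided. At stage $t\le k$, an undecided unit behaves as follows.

- If $\xi_t=1$, then $\pi_t=\delta$. Its outcome is decided, and is Bernoulli with mean $1/2+\eta_t$.
- If $\xi_t=0$, then $\pi_t=1$. With probability $\rho_t$ its outcome is decided to be $0$. Otherwise it stays undecided.

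The covariate $W_{t+1}$ records the resulting state, which is "undecided", $0$ or $1$. Decided units have propensity one at all later stages. Call a unit *late* if it is undecided at stage $k+1$. Late units will have $\pi_{k+1}=1$, $\pi_{k+2}\ge\delta$ and outcome mean $1/2+\eta_{k+1}$, independently of the types. At most one propensity on any path is below one, so $G_T\ge\delta$.

Since $(1-\rho_t)(1/2+\eta_{t+1})=1/2+\eta_t$, an undecided unit has $\gamma_t=1/2+\eta_t$ *whatever its types are*. In particular, $\psi=1/2+\eta_1$. This is hypothesis $+$. Hypothesis $-$ exchanges the outcome labels $0$ and $1$, and has $\psi=1/2-\eta_1$.

*Step 2: The types can be treated as unobserved.* Let $W_1$ be uniform on $\{1,\dots,m\}$, and let a table assign a type vector to each label. Every table gives a distribution in $\mathcal P_\delta$, and neither $\gamma$ nor $\psi$ depends on the table.

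Draw the rows of the table independently from the law of the types. Two of the $2n$ labels coincide with probability at most $2n^2/m$. If none do, the sample has the same law as in the model with unobserved types and uninformative labels. Letting $m\to\infty$, it suffices to apply Le Cam's bound in that model.

In that model, a unit is undecided and still followed at the start of stage $t$ with probability at most $z^{1-t}$. Given this event, the probabilities of dropping out and of staying undecided are the same under both hypotheses. Under $+$, the probabilities of seeing the outcome decided as $1$ and as $0$ are $d_t/2+\Delta_t$ and $d_t/2-\Delta_t$, where

$$
d_t=\frac{\beta+\rho_t}z,\qquad\Delta_t=\frac{\beta\eta_t-\rho_t/2}{z}=\frac{1+2\eta_t}{z}\big\{(1+\beta)u_t-u_{t+1}\big\}. \tag{11}
$$

Under $-$ they are interchanged. A unit is late with probability at most $1/L$.

*Step 3: The bound $(D/n)^\delta$.* Take

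$$
L=100n/D,\qquad \eta_{k+1}=\eta=(1-\delta)/4,\qquad u_t=u_{k+1}(1+\beta)^{t-k-1}.
$$

By (11), all $\Delta_t$ vanish, so only late units distinguish the hypotheses. By (10), $\eta_1\ge u_1\ge cL^{-\delta}$.

Let $N=\lfloor e^D/2\rfloor\ge e^D/4$. For a late unit, let $W_{k+2}=(X_1,\dots,X_N)$ have independent uniform coordinates on $[0,1]$. Under hypothesis $(+,j)$, put

$$
Y=1\{X_j\le1/2+\eta\},\qquad
\pi_{k+2}=\begin{cases}(1-2\eta)/(1+2\eta),&X_j\le1/2+\eta,\\1,&\text{otherwise}.\end{cases}
$$

Here $(1-2\eta)/(1+2\eta)=(1+\delta)/(3-\delta)\ge\delta$. Hypothesis $(-,j)$ again exchanges the outcome labels. The resulting outcome class has $2N\le e^D$ members.

Under every hypothesis, a late unit drops out, shows $Y=1$ or shows $Y=0$ with probabilities $2\eta$, $1/2-\eta$ and $1/2-\eta$. Let $Q$ be the law of one observation in which this status is independent of $(X_1,\dots,X_N)$.

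The likelihood ratio $\Gamma_j$ of $(+,j)$ with respect to $Q$ is one for units that are not late. For late units it is at most $4$, depends only on $X_j$ and the status, and has $Q$-mean one given the status. Hence $\mathbb E_Q[\Gamma_j\Gamma_l]=1$ for $j\ne l$, and $\mathbb E_Q[\Gamma_j^2]\le1+3/L$.

The uniform mixture over $j$ of the sample laws therefore has $\chi^2$-divergence from $Q^{2n}$ at most

$$
\frac{e^{6n/L}-1}{N}\le\frac{e^{D/16}-1}{e^D/4}\le\frac14,
$$

where we used $e^{D/16}\le15/16+e^D/16$. Its total variation distance from $Q^{2n}$ is at most $1/4$. The same holds for $-$, so $R_{\rm out}\ge\eta_1/2\ge c(D/n)^\delta$.

*Step 4: The logarithm at $\delta=1/2$.* Take $L=100n$. Give late units a Bernoulli outcome and no dropout, so that there are two candidates. Put

$$
u_t=\omega(1+\beta)^{t-1}\{1+\beta(k+1-t)\},\qquad\omega=\frac1{180\sqrt{n(1+k\beta)}}.
$$

This sequence is nondecreasing. By (10), $u_{k+1}\le3\omega\sqrt L\le1/6$, so $\eta_{k+1}\le1/4$.

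By (11), $0\le\Delta_t\le3\omega\beta(1+\beta)^t/(2z)$ and $d_t\ge\beta/z$. Using (10), the squared Hellinger distance $\int(\sqrt{dP_+}-\sqrt{dP_-})^2$ for one observation is at most

$$
\sum_{t=1}^kz^{1-t}\,\frac{8\Delta_t^2}{d_t}+8z^{-k}\eta_{k+1}^2\le162\,\omega^2(k\beta+1)=\frac1{200n}.
$$

The two sample laws are thus within $1/10$ in total variation. Since $k\beta\ge\frac12\log L$,

$$
R_{\rm out}\ge u_1/2=\omega(1+k\beta)/2\ge c\sqrt{\ell_n/n}.\qquad∎
$$

**Proof of Theorem 6.** For the lower bound, use only the final stage of Step 3 above, placed at stage one. A unit is late with probability $1/L=D/(100n)$, and otherwise it has a fair coin as its outcome and no dropout. There are $N$ candidate propensities, and $\psi=1/2\pm\eta/L$. The same $\chi^2$ calculation gives $R_{\rm Riesz}\ge cD/n$. We turn to the upper bound.

*Step 1: A preliminary estimate.* For $g\in\mathcal G$, put $G_t^g=g_1\cdots g_t$. Under $g$ and given $H$, the variable $\tau=1+\sum_{t=1}^TU_t$ has probabilities $m_t^g=G_{t-1}^g(1-g_t)$ for $t\le T$, and $m_{T+1}^g=G_T^g$. Let $\hat g$ maximise the observable likelihood $\prod_im^g_{\tau_i}$ on the first sample.

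Put $\sigma_g^2=\sum_t(\sqrt{m_t^g}-\sqrt{m_t^\pi})^2$. Markov's inequality for the square root of the likelihood ratio gives $\mathbb P(\hat g=g)\le\exp(-n\,\mathbb E[\sigma_g^2]/2)$. A union bound yields $\mathbb E[\sigma_{\hat g}^2]\le CD/n$ for an independent unit.

We have $\sum_t|m_t^g-m_t^\pi|\le2\sigma_g$, and hence also $|G_t^g-G_t|\le2\sigma_g$. Since $1-g_t=m_t^g/G_{t-1}^g$, it follows that $\sum_t|g_t-\pi_t|\le4\sigma_g/\delta^2$. Thus the variables

$$
v_g=\sum_t|g_t-\hat g_t|\le2\log(1/\delta)
$$

satisfy $\mathbb E[v_\pi^2]\le CD/n$.

*Step 2: Comparing candidates.* For functions $\nu_t(H_t)\in[0,1]$ and $\nu_{T+1}=Y$, define

$$
S^g=\nu_1+\sum_t\frac{U_t}{G_t^g}(\nu_{t+1}-\nu_t),\qquad R_t^g=\frac{G_t^{\hat g}}{G_t^g}-1,
$$

$$
X^g=S^g-S^{\hat g}=\sum_t\frac{U_t}{G_t^{\hat g}}R_t^g(\nu_{t+1}-\nu_t).
$$

The sequences $R^g_t$ and $G_t/G_t^{\hat g}-1$ start at zero, and their total variations in $t$ are at most $v_g/\delta$ and $v_\pi/\delta$. The sequence $U_t/G_t^{\hat g}$ is bounded by $1/\delta$ and has total variation at most $2/\delta$. Lemma A.1(b) therefore gives

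$$
|X^g|\le Cv_g,\qquad\Big|\mathbb E[X^g\mid H]-\sum_t(R_t^g-R_{t-1}^g)(Y-\nu_t)\Big|\le Cv_gv_\pi. \tag{12}
$$

*Step 3: The estimator.* Process the second sample one unit at a time, starting from capitals $K_{g,+}=K_{g,-}=1$. Before each unit, set

$$
\bar R_t=\sum_g(K_{g,+}-K_{g,-})R_t^g,\qquad\nu_t=1\{\bar R_t>\bar R_{t-1}\}.
$$

After observing the unit, multiply $K_{g,\pm}$ by $1\pm\lambda X^g-\lambda U_Tv_g^2$. Here $\lambda>0$ depends only on $\delta$ and is small enough that each factor lies in $[1/2,3/2]$. Let $\hat\psi$ be the average of the $n$ values of $S^{\hat g}$.

The choice of $\nu$ makes $(\bar R_t-\bar R_{t-1})(Y-\nu_t)\le0$ for every $t$. Condition on the first sample and write $\mu=\mathbb E[v_\pi^2\mid\hat g]$. By (12), the expected increase of the total capital at one unit, given the past, is at most

$$
\lambda\sum_{g,\pm}K_{g,\pm}\,\mathbb E[Cv_gv_\pi-\delta v_g^2\mid\hat g]\le C\mu\sum_{g,\pm}K_{g,\pm}.
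$$

The final total capital $K$ thus has conditional mean at most $2\exp(D+Cn\mu)$. Jensen's inequality and Step 1 give $\mathbb E[\log K]\le CD$.

On the other hand, (12) and $\log(1+u)\ge u-u^2$ give

$$
\log K\ge\max_\pm\log K_{\pi,\pm}\ge\lambda\Big|\sum_iX_i^\pi\Big|-C\sum_iv_{\pi,i}^2.
$$

Hence $\mathbb E|\sum_iX_i^\pi|\le CD$.

Finally, $\mathbb E[S^\pi\mid H]=Y$ for every $\nu$, and $|S^\pi|\le1+1/\delta$ by Lemma A.1(a). The variables $S_i^\pi-\psi$ are therefore bounded martingale differences. The identity

$$
\hat\psi-\psi=\frac1n\sum_i(S_i^\pi-\psi)-\frac1n\sum_iX_i^\pi
$$

now gives $\mathbb E|\hat\psi-\psi|\le C(n^{-1/2}+D/n)$. ∎
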